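# Active Testing in a Mixture of any Number of Gaussian Classes: the Price of Greed is Quadratic

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Active testing identifies the class of a signal by observing linear features one at a time, each chosen to maximize the mutual information with the class. We determine how far this greedy rule can be from the best adaptive strategy in a mixture of $K$ Gaussian classes with arbitrary means and covariances. For every loss with values in $[0,1]$, the risk after $T$ greedy tests exceeds the optimal risk with $M$ adaptive tests by at most $CM\sqrt{(\log K)/T}$. The constant is absolute: it does not depend on the dimension, the covariances or the measurement noise. The rate is sharp in $M$, $T$ and $K$ when $K\ge M^4$. In particular, there are mixtures whose class is identified by $M$ fixed tests, while every greedy strategy needs of the order of $M^2\log K$. The upper bound rests on a new inequality: $M$ adaptive tests separate Gaussian classes, in squared Hellinger distance, by at most $CM^2$ times the information of the best single test. For stationary noises with comparable spectra, we show that greedy selection of Fourier coefficients has a cost linear in $M$.**

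*Keywords*— **active testing, information pursuit, greedy algorithm, Gaussian mixture, adaptive feature selection, mutual information, Hellinger distance, sequential design.**

## I. Introduction

A system that must recognize one speaker or one texture among thousands can rarely afford to measure everything about its input. It has to decide what to measure next in the light of what it has already seen. The best decisions solve a dynamic program over all future answers, which is out of reach in high dimension.

The usual substitute is *greedy*: make the test that brings the most information about the class right now. The criterion goes back to Lindley [Lin56]. Geman and Jedynak [GJ96] made it the basis of *active testing*, now also called information pursuit. For Gaussian classes, Li [Li99] studied a Hellinger variant with coordinate tests. Gribonval [Gri00] described the greedy linear features for two classes that share either their mean or their covariance, and found numerically that they improve on a fixed schedule. The same criterion was later used for many Gaussian classes and noisy measurements [DYCS13].

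A description of the greedy tests does not say whether they are good. Chen *et al.* [CHKK15] proved that they are nearly optimal when the tests are independent given the class, with a bound that depends on a separability parameter of the noise. In general discrete problems they can be very poor [GKR10], and approximation guarantees are listed as an open problem in [CSH+23]. For Gaussian mixtures, Braun *et al.* [BPX15] analyze a different heuristic, aimed at reconstruction, and bound its cost by a sum over all the components.

The obstacle is dependence. When the covariances differ, linear features are correlated given the class, and the correlations themselves depend on the class. Features that are useless separately may then be decisive together, and an adaptive strategy can steer towards such combinations.

We show that this effect has an exact size. Whatever can be achieved with $M$ adaptive tests, the greedy rule achieves up to an excess risk $\epsilon$ with
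$$O\big(M^2\epsilon^{-2}\log K\big)$$
tests, and this order cannot be improved. The rule needs to know neither $M$ nor the loss. We know of no earlier guarantee of this kind for a general Gaussian mixture.

Section II defines greedy and optimal strategies, and Section III states the main theorems. Section IV describes the mixtures on which the greedy rule is slowest, and then stationary noises, on which it is faster. All proofs are given in the appendix.

## II. Greedy and Optimal Feature Selection

The class $Y$ takes $K\ge2$ values, with prior $p$. Given $Y=y$, the signal $X\in\mathbb R^N$ has law $\mathcal N(\mu_y,\Sigma_y)$. The signal is drawn once. A *test* is a unit vector, and the answer to the $m$-th test $g_m$ is
$$Z_m=\langle X,g_m\rangle+\sigma\omega_m ,$$
where the $\omega_m$ are standard normal variables, independent of each other and of $(X,Y)$. The noise level $\sigma\ge0$ is arbitrary. When $\sigma=0$, which is the setting of [Gri00] with the whole sphere as dictionary, we assume that the $\Sigma_y$ have full rank.

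A *strategy of depth $M$* chooses each $g_m$, $m\le M$, as a Borel function of $Z_1,\dots,Z_{m-1}$. A *loss* is a function $\ell(y,a)\in[0,1]$ of the class and of a decision $a$ in a finite set. The main example is the misclassification loss $\mathbf 1_{a\ne y}$. The *risk* of a strategy is the expected loss of the best decision based on its answers. We write $R_M^\star$ for the infimum of the risk over all strategies of depth $M$. Randomization does not lower it.

Let $\mathcal H$ and $\mathcal I$ denote entropy and mutual information, with natural logarithms [CT91]. After $t$ answers, the best available gain is
$$\eta_t=\max_{|g|=1}\ \mathcal I\big(Y;\langle X,g\rangle+\sigma\omega_{t+1}\ \big|\ Z_1=z_1,\dots,Z_t=z_t\big).\tag{1}$$
In particular $\eta_0$ is the information of the best single test.

*Definition 1:* A strategy is *greedy* if $g_{t+1}$ attains the maximum in (1) at every step. Ties may be broken in any way. We write $R_T$ for its risk after $T$ tests.

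We use the Hellinger distance $d(P,Q)^2=\int(\sqrt{dP}-\sqrt{dQ})^2$. It satisfies $d^2\le2$ and $d(P,Q)^2\le \mathrm{KL}(P\|Q)$. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

## III. Greedy Features for $K$ Gaussian Classes

Our main result compares the greedy rule with every adaptive strategy.

**Theorem 1:** *There is an absolute constant $C_0$ such that, for every Gaussian mixture, noise level, greedy strategy and loss, and for all $M,T\ge1$,*
$$\sqrt{R_T}\le\sqrt{R_M^\star}+C_0M\sqrt{\frac{\mathcal H(Y)}{T}}.\tag{2}$$
*In particular, $R_T\le R_M^\star+2C_0M\sqrt{(\log K)/T}$.*

*Remark 1:* The loss may depend on $Y$ through a coarser label. The theorem therefore covers classes that are themselves Gaussian mixtures, provided that (1) is computed with the index of the component.

*Remark 2:* The maximization (1) is not convex, and we make no claim about its computational cost. It need not be exact. If each test gains at least $\alpha\eta_t$, then (2) holds with $\alpha T$ in place of $T$ on the right.

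*Remark 3:* The gain also provides a stopping rule. Stop as soon as $\eta_t\le\epsilon^2/(C_0M)^2$. Then the risk is at most $(\sqrt{R_M^\star}+\epsilon)^2$, and the expected number of tests is at most $C_0^2M^2\mathcal H(Y)/\epsilon^2$.

Very small error probabilities are matched at a logarithmic cost.

**Corollary 1:** *Consider the misclassification loss. Let $0<\delta\le1/2$ and $0<\epsilon\le1$. If $R_M^\star\le\delta$, then $R_T\le(1+\epsilon)\delta$ whenever*
$$T\ge CM^2\log(K/\delta)\,\big(\log(1/\delta)+\epsilon^{-2}\big).$$

Both statements come from the following inequality, which does not involve the greedy rule.

**Theorem 2:** *Take any strategy of depth $M$, and let $P_y$ be the law of its answers in class $y$. There is a law $Q$, independent of $y$, such that*
$$\sum_y p(y)\,d(P_y,Q)^2\le C_0^2M^2\eta_0 .\tag{3}$$
*Consequently $\sqrt{R_0^\star}\le\sqrt{R_M^\star}+C_0M\sqrt{\eta_0}$ for every loss.*

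Theorem 2 is a quantitative and adaptive form of the Cramér–Wold principle. If no single projection distinguishes the classes, then no short sequence of adaptive projections does.

The factor $M^2$ counts the entries of a covariance matrix, but two difficulties stand in the way of such a count. First, $\eta_0$ only says that each direction looks alike in *most* classes. The exceptional classes depend on the direction, and their variances may be arbitrarily large or small. Second, the tests depend on the answers. We deal with both by building, along each branch of the strategy, features that are nearly orthonormal in most classes at once. In these coordinates the main term of the log-likelihood ratio is a martingale.

The next theorem shows that nothing is lost in this argument.

**Theorem 3:** *Let $\sigma=0$, $M\ge2$ and $K\ge M^4$.*

*(i) For every $T\ge1$, there are a mixture of at most $K$ equiprobable centered Gaussian classes and a loss such that every greedy strategy satisfies*
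$$R_T-R_M^\star\ge c\,\min\Big\{1,\ M\sqrt{(\log K)/T}\Big\}.$$

*(ii) If $M\ge6000$, there is a mixture of at most $K$ equiprobable centered Gaussian classes in which $M$ fixed tests identify the class with probability at least $0.99$, while every greedy strategy misclassifies with probability at least $0.99$ for all $T\le cM^2\log K$.*

Thus, for $K\ge M^4$, the worst excess risk of the greedy rule is of order exactly $\min\{1,M\sqrt{(\log K)/T}\}$. Since Theorem 1 is deduced from (3), the factor $M^2$ in (3) is also optimal.

## IV. Slow and Fast Mixtures

Throughout this section $\sigma=0$.

### A. Decoys

The greedy rule can be kept away from a useful part of the signal by many weakly informative coordinates. Let $Y=(U,W)$, where $W$ is uniform on $\{0,1\}^n$ and $U$ is independent of $W$. The signal consists of blocks that are independent given $Y$:
$$X^0\sim\mathcal N(0,\mathrm{Id}+A_{U,W}),\qquad X^k\sim\mathcal N\big(0,(1+\gamma W_k)\,\mathrm{Id}_T\big),\quad1\le k\le n.\tag{4}$$
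The symmetric matrices $A_{u,w}$ have operator norm less than $1$. We call $X^0$ the *hidden block* and the others the *decoys*. Put $\psi(x)=x-\log(1+x)$.

**Lemma 1:** *Assume that $0<\gamma\le1/10$ and that, for every $w$ and every unit vector $v$,*
$$\mathbb E_U\,\psi\big(\langle v,A_{U,w}v\rangle\big)\le10^{-4}\gamma^2.\tag{5}$$
*For every greedy strategy there is an event $E$, determined by the decoys, such that $\mathbb P(E)\le T\gamma^2/(2n)$ and, outside $E$, the posterior law of $U$ after $T$ tests equals its prior.*

### B. A hidden direction of low energy

For Theorem 3(ii), the hidden block has dimension at most $M$, and each class has its own direction in which the variance almost vanishes. Once the whole block is observed, the class is recognized by the direction to which the signal is almost orthogonal. However, a single test is nearly orthogonal to most of these directions, and its information is only $O(M^{-2})$. Decoys with $\gamma$ of order $1/M$ then occupy the greedy rule for about $M^2n$ steps.

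Gribonval observed that, for two noises, the most informative components are those likely to carry the least energy. With many classes such components can still determine the class, and yet be invisible to a search that looks one step ahead.

### C. Stationary noises

The example above uses covariances that do not commute. Suppose instead that the classes are centered, and that all the $\Sigma_y$ are diagonal in one orthonormal basis, with eigenvalues $\lambda_{y,k}$. For periodic stationary noises this is the real Fourier basis. Consider the rule that maximizes (1) over this basis only. Each step requires at most $N$ one-dimensional integrals.

**Theorem 4:** *Assume that $\lambda_{y,k}\le\kappa\lambda_{y',k}$ for all $y,y',k$. For every loss, the risk $R'_T$ of this rule satisfies*
$$\sqrt{R'_T}\le\sqrt{R_M^\star}+\sqrt{12\,\kappa M\,\mathcal H(Y)/T},$$
*where $R_M^\star$ is still the optimum over all adaptive linear tests.*

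## V. Conclusion

For Gaussian classes, looking one step ahead costs at most a squaring of the number of tests and a factor $\log K$, and both costs can be incurred at the same time. The guarantee holds for all bounded losses simultaneously, and needs neither conditional independence nor any bound on the covariances.

Two questions remain open. We do not know for which mixtures the step (1) can be approximated in polynomial time. We also do not know how the bound improves when the rule looks several tests ahead.

## Appendix

We write $\mathbb E_y$ for the average over a class with law $p$, and $\mathbb E_{y,y'}$ for the average over two independent classes. A *feature* is a variable
$$f=b+\langle X,h\rangle+\textstyle\sum_lc_l\omega_l$$
with deterministic coefficients. We set
$$\langle f,u\rangle_y=\mathbb E[fu\mid Y=y],\qquad q_y(f)=\langle f,f\rangle_y,\qquad[f]=\sigma|h|.$$
The seminorm $[f]$ only serves to handle measurement noise, and vanishes when $\sigma=0$.

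### I. Second moments and information

For a feature $f$, define
$$\Delta_{yy'}(f)=\frac{|q_y(f)-q_{y'}(f)|}{q_y(f)+q_{y'}(f)+2[f]^2},$$
with $\Delta_{yy'}(f)=0$ when $h=0$.

**Lemma 2:** *If $h\neq0$, then $\mathbb E_{y,y'}\Delta_{yy'}(f)^2$ is at most $12$ times the information of the test $h/|h|$. In particular it is at most $12\eta_0$.*

*Proof.* The variable $\tilde f=b+\langle X,h\rangle+\sigma|h|\omega_1$ is an invertible affine function of the answer to that test. Put $\tilde q_y=q_y(\tilde f)$. Then $q_y(f)-\tilde q_y$ does not depend on $y$, and $\tilde q_y\le q_y(f)+[f]^2$.

Let $\varphi_y$ be the density of $\tilde f$ in class $y$. It is Gaussian, so $\int t^4\varphi_y\le3\tilde q_y^2$. By Cauchy–Schwarz,
$$|\tilde q_y-\tilde q_{y'}|^2\le d(\varphi_y,\varphi_{y'})^2\int t^4\big(\sqrt{\varphi_y}+\sqrt{\varphi_{y'}}\big)^2dt\le6\,d(\varphi_y,\varphi_{y'})^2(\tilde q_y+\tilde q_{y'})^2 .$$
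Hence $\Delta_{yy'}(f)^2\le6\,d(\varphi_y,\varphi_{y'})^2$. The average of $d(\varphi_y,\varphi_{y'})^2$ is twice the variance of $\sqrt{\varphi_y}$ in $L^2$. With $\bar\varphi=\mathbb E_y\varphi_y$, it is therefore at most
$$2\,\mathbb E_y\,d(\varphi_y,\bar\varphi)^2\le2\,\mathbb E_y\mathrm{KL}(\varphi_y\|\bar\varphi)=2\,\mathcal I(Y;\tilde f).\qquad\square$$

### II. A Gram–Schmidt step common to most classes

The average covariance may be dominated by rare classes, so it cannot be used to orthonormalize. We minimize a logarithmic functional instead, an idea taken from robust estimation of scatter [KT91].

**Lemma 3:** *Let $\mathcal F$ be a finite-dimensional space of features and let $\zeta\notin\mathcal F$ be a feature. Assume that every $q_y$ is positive definite on $\mathcal F+\mathbb R\zeta$. Let $G$ be a set of classes with $p(G)\ge1/2$, and put $\|u\|_G^2=\max_{y\in G}q_y(u)+[u]^2$.*

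*There is $f\in t\zeta+\mathcal F$, with $t>0$, such that $q_y(f)\le1$ for some $y\in G$ and, with $\nu=1+[f]^2$,*
$$\mathbb E_y\,\mathbf 1_G\min\{1,(q_y(f)-1)^2\}\le C\eta_0\nu^2,\tag{6}$$
$$\mathbb E_y\,\mathbf 1_G\mathbf 1_{q_y(f)\le2}\,\langle f,u\rangle_y^2\le C\eta_0\,\nu\,\|u\|_G^2\qquad\text{for all }u\in\mathcal F.\tag{7}$$

*Proof.* Let $\mathbb E^G$ denote averages over classes conditioned to lie in $G$. Minimize
$$\Phi(f)=\mathbb E^G_y\log(1+q_y(f))-\log t$$
over $t>0$ and $f\in t\zeta+\mathcal F$. By positive definiteness, $\Phi$ tends to $+\infty$ when $t\to0$ or when $f$ tends to infinity. So a minimizer $f$ exists.

Write $q_y=q_y(f)$ and $w_y=1/(1+q_y)$. Differentiating in the direction of $u\in\mathcal F$, and in the direction of $f$, gives
$$\mathbb E^G_y\,w_y\langle f,u\rangle_y=0,\qquad\mathbb E^G_y\,w_yq_y=\tfrac12 .$$
Thus $\mathbb E^G_yw_y=1/2$ and $\mathbb E^G_yw_y(q_y-1)=0$. In particular $q_y\le1$ for some $y\in G$. Moreover, for both $a_y=q_y-1$ and $a_y=\langle f,u\rangle_y$,
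$$w_ya_y=2\,\mathbb E^G_{y'}\,w_yw_{y'}(a_y-a_{y'}).$$
Jensen's inequality and $p(G)\ge1/2$ yield
$$\mathbb E_y\mathbf 1_G(w_ya_y)^2\le8\,\mathbb E_{y,y'}\mathbf 1_{G\times G}\big(w_yw_{y'}(a_y-a_{y'})\big)^2.\tag{8}$$

Take first $a_y=q_y-1$. Since $w_yw_{y'}(q_y+q_{y'})\le1$, we have $w_yw_{y'}|a_y-a_{y'}|\le2\nu\Delta_{yy'}(f)$. Also $\min\{1,|a_y|\}\le3w_y|a_y|$. So (6) follows from (8) and Lemma 2.

Take next $a_y=\langle f,u\rangle_y$ with $u\ne0$, and let $f_\pm=f/\sqrt\nu\pm u/\|u\|_G$. For $y\in G$,
$$q_y(f_\pm)+[f_\pm]^2\le2(q_y+[f]^2)/\nu+2\le4/w_y .$$
On $G\times G$, the denominator of $\Delta_{yy'}(f_\pm)$ is therefore at most $8/(w_yw_{y'})$. By polarization, $4a_y=\sqrt\nu\,\|u\|_G\,(q_y(f_+)-q_y(f_-))$. Hence
$$w_yw_{y'}|a_y-a_{y'}|\le2\sqrt\nu\,\|u\|_G\big(\Delta_{yy'}(f_+)+\Delta_{yy'}(f_-)\big).$$
Since $w_y\ge1/3$ when $q_y\le2$, (8) and Lemma 2 give (7). $\square$

### III. Proof of Theorem 2

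Since $d^2\le2$, we may assume that $C_1M^2\eta_0\le1/2$, where $C_1$ is the absolute constant in (12) below.

When $\sigma=0$, we may also assume that the tests are linearly independent on every branch. If $M\ge N$, replace the strategy by the $N$ coordinate tests. Otherwise simulate it, and whenever it asks for a test in the span of those already made, make the first coordinate test outside that span instead. In both cases the original answers are a function of the new ones, and $d$ does not increase under a map.

**Step 1: freezing a branch.** Fix $z\in\mathbb R^M$. It determines the tests $g_m=g_m(z_1,\dots,z_{m-1})$. Treat these vectors as constants, and define the features
$$\zeta_m=\langle X,g_m\rangle+\sigma\omega_m,\qquad\mathcal F_m=\mathrm{span}\{1,\zeta_1,\dots,\zeta_m\}.$$
Every $q_y$ is positive definite on $\mathcal F_M$. The density of $P_y$ at $z$ equals the density at $z$ of the Gaussian vector $(\zeta_1,\dots,\zeta_M)$ in class $y$, because both are the product of the same conditional densities.

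**Step 2: a common frame.** We construct $f_0=1$ and
$$f_m=b_m+\sum_{l=1}^mt_{ml}\zeta_l,\qquad t_{mm}>0,$$
with coefficients that depend only on $z_1,\dots,z_{m-1}$. Given $f_0,\dots,f_m$, put
$$A_y^{(m)}=\big(\langle f_k,f_l\rangle_y\big)_{0\le k,l\le m}-\mathrm{Id},\qquad G_m=\{y:\|A_y^{(m)}\|_F\le1/2\},$$
where $\|\cdot\|_F$ is the Frobenius norm. The sets $G_m$ decrease, and $G_0$ contains every class.

Suppose that $p(G_{m-1})\ge1/2$. Let $f_m$ be given by Lemma 3 for $\mathcal F_{m-1}$, $\zeta_m$ and $G_{m-1}$. The functional $\Phi$ is Borel in $z$ and continuous in the coefficients, so its minimizer can be chosen in a Borel way [BP73]. We now show that $p(G_m)\ge1/2$, so that the construction continues.

Put $\nu_k=1+[f_k]^2$. Some $y\in G_{m-1}$ has $q_y(f_m)\le1$. In that class, the Gram matrix of $f_1,\dots,f_m$ has operator norm at most $3/2+1$. This matrix dominates the contribution $\sigma^2\mathsf T\mathsf T^\top$ of the noise, where $\mathsf T=(t_{kl})_{1\le k,l\le m}$. The $g_l$ are unit vectors, so
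$$\sum_{k=1}^m[f_k]^2\le\sigma^2\|\mathsf T\|_{\rm op}^2\,m\le\tfrac52m,\qquad\sum_{k=0}^m\nu_k\le5M.\tag{9}$$

Define a symmetric matrix $B=B_y$ row by row, by $B_{00}=0$ and
$$B_{ml}=\mathbf 1_{y\in G_{m-1}}\mathbf 1_{q_y(f_m)\le2}\,\big(A_y^{(m)}\big)_{ml},\qquad0\le l\le m.$$
These entries are bounded, and they depend only on $y$ and $z_1,\dots,z_{m-1}$. On $G_{m-1}$ we have $q_y(\sum_{l<m}c_lf_l)\le\frac32|c|^2$. Hence (6) and (7) give, for every vector $c$,
$$\mathbb E_yB_{mm}^2\le C\eta_0\nu_m^2,\qquad\mathbb E_y\Big(\sum_{l<m}B_{ml}c_l\Big)^2\le C\eta_0\nu_m\Big(|c|^2+\Big[\sum_{l<m}c_lf_l\Big]^2\Big).\tag{10}$$
In particular $\mathbb E_yB_{kl}^2\le C\eta_0\nu_k\nu_l$ for all $k,l\le m$. By (9),
$$\mathbb E_y\sum_{k,l\le m}B_{kl}^2\le CM^2\eta_0.\tag{11}$$

Let $y\notin G_m$, and let $k$ be the first index with $y\notin G_k$. One possibility is that $q_y(f_k)>2$. Otherwise $B$ agrees with $A_y^{(k)}$ on the indices up to $k$, and the sum in (11) exceeds $1/4$. By (6), (9), (11) and Markov's inequality,
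$$1-p(G_m)\le C\eta_0\sum_{k\le m}\nu_k^2+CM^2\eta_0\le C_1M^2\eta_0\le\tfrac12.\tag{12}$$
The construction therefore reaches $m=M$, and (9)–(12) hold for every $z$.

**Step 3: the reference law.** Let $\xi_0=1$ and $\xi_m=b_m+\sum_{l\le m}t_{ml}z_l$. Let $Q$ be the law with density $\prod_mt_{mm}\phi(\xi_m)$, where $\phi$ is the standard normal density. Under $Q$, each $\xi_m$ with $m\ge1$ is standard normal and independent of $z_1,\dots,z_{m-1}$.

Write $\xi=(\xi_0,\dots,\xi_M)$, $A=A_y^{(M)}$ and $L_y=dP_y/dQ$. We claim that
$$2\log L_y=|\xi|^2-\langle\xi,(\mathrm{Id}+A)^{-1}\xi\rangle-\log\det(\mathrm{Id}+A).\tag{13}$$
Indeed, let $\bar f$ and $\Gamma$ be the mean and covariance of $(f_1,\dots,f_M)$ in class $y$, and let $\xi'=(\xi_1,\dots,\xi_M)$. Taking the Schur complement of the entry $(0,0)$ gives
$$\det(\mathrm{Id}+A)=\det\Gamma,\qquad\langle\xi,(\mathrm{Id}+A)^{-1}\xi\rangle=1+\langle\xi'-\bar f,\Gamma^{-1}(\xi'-\bar f)\rangle .$$
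By Step 1, the density of $P_y$ at $z$ is $\prod_mt_{mm}$ times the density of $\mathcal N(\bar f,\Gamma)$ at $\xi'$. This proves (13).

Put $S=\langle\xi,B\xi\rangle-\mathrm{tr}B$. If $y\in G_M$, then $A=B$ and $(\mathrm{Id}+A)^{-1}\preceq2\,\mathrm{Id}$. We also have
$$\mathrm{Id}-(\mathrm{Id}+A)^{-1}=A-A(\mathrm{Id}+A)^{-1}A,\qquad\log\det(\mathrm{Id}+A)\le\mathrm{tr}A .$$
So $2\log L_y\ge S-2|B\xi|^2$ when $y\in G_M$. Using $e^x\ge1+x$ in that case, and $L_y\ge0$ in the other, we obtain in all cases
$$\sqrt{L_y}\ge1+\tfrac14S-\tfrac12|B\xi|^2-S^2-2\cdot\mathbf 1_{y\notin G_M}.\tag{14}$$

**Step 4: martingale estimates.** Let $\beta_m=\sum_{l<m}B_{ml}\xi_l$. Since (10) holds for every $z$ and every $c$, we may take $c_l=\xi_l$. With (9) this gives
$$\mathbb E_y\sum_m\beta_m^2\le CM\eta_0\Big(|\xi|^2+\max_m\Big[\sum_{l<m}\xi_lf_l\Big]^2\Big).$$
Let $h_l$ be the coefficient of $X$ in $f_l$. Then $h_0=0$, and $h_l$ is determined by $z_1,\dots,z_{l-1}$. So $\sigma\sum_{l\le m}\xi_lh_l$ is a $Q$-martingale, with second moment at most $5M/2$ by (9). By Doob's inequality, the maximum above has mean at most $10M$. Since $\mathbb E_Q|\xi|^2=M+1$,
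$$\mathbb E_y\mathbb E_Q\sum_m\beta_m^2\le CM^2\eta_0.\tag{15}$$

Let $r_m=(B_{m0},\dots,B_{mm},0,\dots,0)$. Then
$$S=\sum_{m=1}^M\big(2\beta_m\xi_m+B_{mm}(\xi_m^2-1)\big),\qquad B\xi=(0,\beta_1,\dots,\beta_M)+\sum_{m=1}^M\xi_mr_m .$$
For each $y$, both sums are sums of martingale differences under $Q$. Therefore $\mathbb E_QS=0$, and
$$\mathbb E_QS^2=\mathbb E_Q\sum_m(4\beta_m^2+2B_{mm}^2),\qquad\mathbb E_Q|B\xi|^2\le2\,\mathbb E_Q\sum_m\beta_m^2+2\,\mathbb E_Q\|B\|_F^2 .$$
Since $d(P_y,Q)^2=2-2\mathbb E_Q\sqrt{L_y}$, inequality (14) gives
$$d(P_y,Q)^2\le\mathbb E_Q\big(|B\xi|^2+2S^2+4\cdot\mathbf 1_{y\notin G_M}\big).$$
Averaging over $y$ and using (11), (12) and (15) proves (3).

**Step 5: risks.** Fix a decision rule. Under $p\otimes Q$ the answers are independent of the class, so the expected loss is at least $R_0^\star$. The square root of an expected loss is the $L^2$ norm of $\sqrt\ell$ times the square root of the joint density. Since $\ell\le1$, the last assertion of the theorem follows from (3) and the triangle inequality. $\square$

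### IV. Proofs of Theorem 1 and Corollary 1

We combine Theorem 2 with the standard use of the chain rule to find a step of small information, as in [RT12].

Fix a strategy of depth $M$ and a decision rule, with expected loss $R$. Imagine running it on the same signal, with fresh noise, after $t$ greedy tests. Given the greedy answers, $(Y,X)$ is again a Gaussian mixture. When $\sigma=0$, its classes have full rank on a common affine subspace, on which every test is an affine function. In both cases Theorem 2 applies conditionally, with $\eta_t$ in place of $\eta_0$.

Let $r_t$ be the posterior risk of deciding at once, and let $\rho_t$ be the conditional expected loss of the fixed strategy. We obtain
$$\sqrt{r_t}\le\sqrt{\rho_t}+C_0M\sqrt{\eta_t}.\tag{16}$$
Now $\mathbb Er_t=R_t$ and $\mathbb E\rho_t=R$. Minkowski's inequality, followed by the infimum over $R$, gives
$$\sqrt{R_t}\le\sqrt{R_M^\star}+C_0M\sqrt{\mathbb E\eta_t}.$$
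By the chain rule, $\sum_{t=s}^{s+n-1}\mathbb E\eta_t\le\mathcal H(Y\mid Z_1,\dots,Z_s)$. Choose the smallest term of this sum. Since $R_t$ is nonincreasing,
$$\sqrt{R_{s+n}}\le\sqrt{R_M^\star}+C_0M\sqrt{\mathcal H(Y\mid Z_1,\dots,Z_s)/n}.\tag{17}$$
The case $s=0$ is Theorem 1.

For Remark 2, the chain rule bounds $\alpha\sum_t\mathbb E\eta_t$ instead. For Remark 3, apply (16) at the stopping time, and note that each earlier test gains more than $\epsilon^2/(C_0M)^2$.

For the corollary, let $\Lambda=\log(eK/\delta)$. If $R_s\ge\delta$, Fano's inequality gives
$$\mathcal H(Y\mid Z_1,\dots,Z_s)\le R_s\log(eK/R_s)\le\Lambda R_s .$$
So for $\theta>0$ and $n\ge C_0^2M^2\Lambda/\theta^2$, (17) yields
$$\sqrt{R_{s+n}}\le\sqrt\delta+\theta\sqrt{R_s}.$$
This also holds when $R_s<\delta$. Applying it $\lceil\frac12\log_2(1/\delta)\rceil$ times with $\theta=1/2$ brings the square root of the risk down to at most $3\sqrt\delta$. One more application, with $\theta=\epsilon/9$, gives a risk of at most $(1+\epsilon/3)^2\delta\le(1+\epsilon)\delta$. $\square$

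### V. Proof of Lemma 1

**Step 1: one decoy.** Let $J(a,x)$ be the information between a Bernoulli variable $V$ of parameter $a$ and an observation with law $\mathcal N(0,1+xV)$. Let $\phi_0,\phi_1$ be the two densities, and let $\bar\phi=(1-a)\phi_0+a\phi_1$. We have $\partial_xJ=\frac a2\int\phi_1''\log(\phi_1/\bar\phi)$. An integration by parts gives the following formula, which appears with another parametrization in [Gri00, proof of Lemma 5]:
$$\partial_xJ=\frac{a(1-a)x}{2(1+x)^2}\int t^2\,\frac{\phi_0\phi_1}{\bar\phi}\,dt .$$
The harmonic mean $\phi_0\phi_1/\bar\phi$ is at most $a\phi_0+(1-a)\phi_1$, so the integral is at most $1+x$. Since $\bar\phi\le\sqrt{1+x}\,\phi_1$, it is at least $(1+x)^{-1/2}$. For $0\le x\le1/10$, it follows that
$$\tfrac38a(1-a)x\le\partial_xJ\le\tfrac12a(1-a)x .$$
Integrating, we get $x\,\partial_xJ\ge\frac32J$ and, for $0\le s\le1$,
$$\tfrac3{16}a(1-a)\gamma^2\le J(a,\gamma)\le\tfrac1{16}\gamma^2,\qquad J(a,s\gamma)\le s^{3/2}J(a,\gamma).\tag{18}$$

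**Step 2: greedy tests stay in the decoys.** Since $\sigma=0$, we may orthonormalize each test against the earlier ones. Call a test *pure* if it then lies in a single decoy.

Suppose that $t<T$ tests have been made, all of them pure. They are eigenvectors of every $\Sigma_y$, so the law of the orthogonal part of the signal, given $Y$, is unchanged. Under the posterior, $U,W_1,\dots,W_n$ are independent, and $U$ has its prior law.

Let $a_k$ be the posterior probability that $W_k=1$, and suppose that some $a_k$ lies in $[1/4,3/4]$. Each decoy still has an unobserved direction. By (18), the best pure test gains
$$J_\star=\max_kJ(a_k,\gamma)\ge\tfrac9{256}\gamma^2 .$$

Now take any unit test orthogonal to the earlier ones. Let $s_0,\dots,s_n$ be the squared norms of its blocks, and let $\sqrt{s_0}\,v$ be its hidden part, with $|v|=1$. Given $Y$, its answer $Z$ has law $\mathcal N(0,\Theta+s_0D)$, where
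$$\Theta=1+\gamma\sum_{k\ge1}s_kW_k,\qquad D=\langle v,A_{U,W}v\rangle .$$
Let $Z'$ have conditional law $\mathcal N(0,\Theta)$. The $W_k$ are independent and $J$ increases in $x$. So, by (18),
$$\mathcal I(W;Z')\le\sum_{k\ge1}\mathcal I\big(W_k;Z'\mid(W_j)_{j\ne k}\big)\le\sum_{k\ge1}J(a_k,s_k\gamma)\le J_\star\sum_{k\ge1}s_k^{3/2}.\tag{19}$$

Let $\varrho$ be the density of $Z'$, and put $F(\theta)=\mathrm{KL}(\mathcal N(0,\theta)\|\varrho)$. Then
$$\mathcal I(W;Z')=\mathbb EF(\Theta),\qquad\mathcal I(Y;Z)\le\mathbb EF(\Theta+s_0D).$$
Up to a constant, $2F(\theta)=-\log\theta+\mathbb E\,\Psi(\theta\omega^2)$, where $\omega$ is standard normal and $\Psi(x)=-2\log\varrho(\sqrt x)$. The derivative $\Psi'$ is a weighted mean of the values of $1/\Theta$, so it lies in $[1-\gamma,1]$. Hence
$$2F(\Theta+s_0D)-2F(\Theta)\le\psi(s_0D/\Theta)+\gamma s_0|D|\le s_0\big(\psi(D)+\gamma|D|\big).$$
The last step uses that $\psi$ is convex and nonnegative, with $\psi(0)=0$.

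Since $\psi(x)\ge x^2/4$ for $|x|<1$, (5) gives $\mathbb E|D|\le0.02\gamma$. Thus
$$\mathcal I(Y;Z)-\mathcal I(W;Z')\le0.011\,s_0\gamma^2\le s_0J_\star/2 .$$
Together with (19),
$$\mathcal I(Y;Z)\le J_\star\Big(\frac{s_0}2+\sum_{k\ge1}s_k^{3/2}\Big).$$
This is strictly less than $J_\star$ unless $s_k=1$ for some $k\ge1$. So every greedy choice is pure.

**Step 3: duration.** Let $\tau$ be the first time at which no $a_k$ lies in $[1/4,3/4]$, and let $E=\{\tau\le T\}$. By Step 2, the first $\min(\tau,T)$ tests are pure. Hence $E$ is determined by the decoys, and outside $E$ the posterior of $U$ is its prior.

The posterior entropy of $W$ never exceeds its initial value $n\log2$. At time $\tau$ it is smaller by at least $n/8$. By (18), each pure test lowers it by at most $\gamma^2/16$ on average. Therefore $\mathbb P(E)\,n/8\le T\gamma^2/16$. $\square$

### VI. Proof of Theorem 3

Both examples have the form (4).

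**Part (i).** Let $U=(i,j,s)$ be uniform, with $1\le i<j\le M$ and $s=\pm1$. Set
$$n=\lfloor\tfrac12\log_2K\rfloor,\qquad\gamma=\min\Big\{\frac1{10M},\sqrt{\frac nT}\Big\},\qquad\beta=\frac{M\gamma}{300}.$$
There are at most $M^22^n\le K$ classes. The hidden block has dimension $M$, and $A_{U,W}=s\beta(e_ie_j^\top+e_je_i^\top)$. Since $\psi(x)\le x^2$ for $|x|\le1/2$, the left side of (5) is at most
$$4\beta^2\,\mathbb E\,v_i^2v_j^2\le\frac{4\beta^2}{M(M-1)}\le\frac{8\beta^2}{M^2}\le10^{-4}\gamma^2 .$$
So Lemma 1 applies, and $\mathbb P(E)\le1/2$.

A decision assigns a sign to every pair. The loss is $1$ if the sign assigned to the true pair differs from $s$, and $0$ otherwise. With the whole signal available, the best decision assigns to each pair the sign of $X^0_iX^0_j$. This takes $M$ fixed tests, so
$$R_M^\star=\frac12-\frac{\arcsin\beta}\pi .$$
Outside $E$, the conditional risk of the greedy strategy is $1/2$. On $E$ it is at least $R_M^\star$, because $(U,X^0)$ is independent of the decoys. Hence $R_T-R_M^\star\ge\beta/(2\pi)$, which proves (i).

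**Part (ii).** Let $m=\lfloor M/3\rfloor\ge2000$. Let $n$ be the largest integer with $m^24^n\le K$, and put $L=2^n$. Then $L\ge K^{1/4}\ge m$. Set
$$\gamma=200/m,\qquad T=\lfloor n/(100\gamma^2)\rfloor,\qquad\rho=L^{-16},\qquad\beta=\sqrt{1-\rho^2}.$$
Note that $T\ge cM^2\log K$.

Let $U=(i,j,k)$ be uniform on $\{1,\dots,m\}^2\times\{0,\dots,L-1\}$, and read $W$ as an integer in $\{0,\dots,L-1\}$. There are $m^2L^2\le K$ classes. Define
$$\vartheta=\pi(kL+W)/L^2,\qquad e_\vartheta=(\cos\vartheta,\sin\vartheta).$$
The triple $(i,j,\vartheta)$ determines the class. The hidden block consists of scalars $x_1,\dots,x_m$ and planar vectors $x'_1,\dots,x'_m$. Its covariance is the identity, except that $\mathbb E[x_ix'_j]=\beta e_\vartheta$ for the true pair $(i,j)$.

*The greedy rule fails.* Take a unit vector $v$, with scalar components $v_i$ and planar components $v'_j$. Let $\varphi_j$ be the angle of $v'_j$, and put $r_{ij}=2|v_i||v'_j|$. Then $\sum_{i,j}r_{ij}^2\le1$, and $D=\langle v,A_{U,W}v\rangle$ satisfies $|D|=r_{ij}\beta|\cos(\vartheta-\varphi_j)|$. For $0\le x<1$ we have
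$$\psi(x)\le\psi(-x)=\sum_{l\ge2}x^l/l\le-\log(1-x^2).$$
Using $r_{ij}^l\le r_{ij}^2$ in the series, we get
$$\psi(D)\le-r_{ij}^2\log\max\{\rho^2,\sin^2(\vartheta-\varphi_j)\}.$$
Fix $W$ and $j$. As $k$ varies, the $L$ angles $\vartheta-\varphi_j$ are equally spaced modulo $\pi$. Number them from $0$ to $L-1$ by increasing distance to $\pi\mathbb Z$. The $l$-th is at distance at least $l\pi/(2L)$, so its sine is at least $l/L$ in absolute value. Therefore
$$\mathbb E_U\psi(D)\le\frac1{m^2L}\Big(32\log L+2\sum_{l=1}^{L-1}\log\frac Ll\Big)\le\frac3{m^2}\le10^{-4}\gamma^2 .$$
By Lemma 1, a greedy strategy with at most $T$ tests identifies the class with probability at most $1/200+1/(m^2L)\le0.01$.

*Fixed tests succeed.* Observe the $3m\le M$ hidden coordinates, and choose the triple that minimizes $|x_i-\beta\langle x'_j,e_\vartheta\rangle|$. Each of these residuals is a centered Gaussian variable.

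- For the true triple, its variance is $\rho^2$.
- For a different pair $(i,j)$, its variance is $1+\beta^2$.
- For the true pair and an angle $\vartheta'\ne\vartheta$, its variance is $\rho^2+4\beta^2\sin^2((\vartheta-\vartheta')/2)\ge L^{-4}$.

There are at most $L^4$ triples. Comparing every residual with the threshold $\sqrt\rho$ bounds the probability of error by
$$\rho+L^4\cdot L^2\sqrt\rho\le2L^{-2}\le0.01.\qquad\square$$

### VII. Proof of Theorem 4

Let $\eta'$ be the largest information of a single coordinate in the common eigenbasis. We show that (3) holds with $12\kappa M\eta'$ on the right. After any number of coordinates have been observed, the remaining ones form a model of the same kind. The theorem then follows as in Appendix IV.

Since $\sigma=0$, we may rescale the coordinates so that $\mathbb E_y\lambda_{y,k}=1$ for all $k$. As in Appendix III, we may assume that the tests are linearly independent. Let $Q$ be the law of the answers when $X\sim\mathcal N(0,\mathrm{Id})$. Let $\mathcal V$ be the span of the tests and $\Pi$ the orthogonal projector onto it.

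Fix $y$ and put $\Omega=\Sigma_y^{-1}$. Given the answers, the laws $\mathcal N(0,\mathrm{Id})$ and $\mathcal N(0,\Sigma_y)$ become Gaussian laws on a translate of $\mathcal V^\perp$. Their precision matrices are the identity and the compression $\Omega_\perp$ of $\Omega$ to $\mathcal V^\perp$. Apply the chain rule for relative entropy, and drop the nonnegative term due to the conditional means:
$$2\,\mathrm{KL}(Q\|P_y)\le\big(\mathrm{tr}\,\Omega-N-\log\det\Omega\big)-\mathbb E_Q\big(\mathrm{tr}\,\Omega_\perp-(N-M)-\log\det\Omega_\perp\big).$$
The ratio $\det\Omega_\perp/\det\Omega$ is the determinant of the compression of $\Sigma_y$ to $\mathcal V$. Its logarithm is at most $\mathrm{tr}(\Pi\Sigma_y)-M$. Hence
$$2\,\mathrm{KL}(Q\|P_y)\le\mathbb E_Q\,\mathrm{tr}\big(\Pi(\Sigma_y+\Sigma_y^{-1}-2\,\mathrm{Id})\big).\tag{20}$$

The matrix $\mathbb E_y(\Sigma_y+\Sigma_y^{-1}-2\,\mathrm{Id})$ is diagonal. By the normalization and Lemma 2, its $k$-th entry is
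$$\frac12\,\mathbb E_{y,y'}\frac{(\lambda_{y,k}-\lambda_{y',k})^2}{\lambda_{y,k}\lambda_{y',k}}\le2\kappa\,\mathbb E_{y,y'}\Big(\frac{\lambda_{y,k}-\lambda_{y',k}}{\lambda_{y,k}+\lambda_{y',k}}\Big)^2\le24\kappa\eta' .$$
The law of $\Pi$ under $Q$ does not depend on $y$, and $\mathrm{tr}\,\Pi=M$. Averaging (20) over $y$ gives $\mathbb E_y\,d(P_y,Q)^2\le12\kappa M\eta'$. $\square$
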